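# A Short Proof of the Error Bound for Observation Subset Selection by Local Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Radovilsky and Shimony gave a local compilation algorithm for choosing measurements in a tree-shaped Boolean *Bayesian network* (BN), and stated an additive bound on its loss. We give a short, self-contained proof of this bound, with the same constants. The proof follows one linear quantity along one path of the tree, and never estimates the error of an intermediate posterior. We also show that the companion bound for Gaussian BNs fails on the truncated grids for which it was stated, and holds once the truncation is removed.

## 1 Introduction

A decision maker with a limited budget can usually afford only some of the available tests. In *observation subset selection* (OSS) the tests are chosen together, before any outcome is seen, so as to maximize an expected reward. Radovilsky and Shimony [10] approximate OSS on trees by *recursive local compilation* (RLC), a dynamic program over discretized messages. Their main result [10, Theorem 2] bounds the loss of RLC in a Boolean BN by

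$$h\epsilon_p+2n\epsilon_s+\epsilon_r+n\zeta_{max}.$$

Here $n$ and $h$ are the size and height of the tree, the $\epsilon$'s are grid steps, and $\zeta_{max}$ bounds the probability of a false positive. The theorem appears in [10] without proof, and we know of no later published proof.

The natural approach is to follow the error of each message through the tree. Its difficulty is that Bayes' rule can amplify a rounding error by an arbitrarily large factor. We avoid this by estimating only

$$\mathbb E[(X_i-\rho_i)\mathbf 1_A],$$

where $A$ is the event that all selected tests are negative, and $\rho_i$ is the posterior that the algorithm computes for $X_i$. This expression is linear in each message, and a rounding changes it by at most half a grid step. The bound is obtained by counting the roundings.

Section 2 defines the problem and Section 3 describes RLC. The main theorem is proved in Section 4.1, and the Gaussian case is treated in Section 4.2.

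## 2 Background

The state variables $X_1,\dots,X_n$ form an out-tree BN with root $X_1$. We write $Ch(s)$ for the children of node $s$, and $n_s$ for the number of nodes in its subtree. The *height* $h$ is the number of nodes on a longest path from the root to a leaf.

A nonempty set $H$ indexes the *hypothesis* variables. A *measurable* node $s$ has a test $Y_s$, which depends only on $X_s$ and costs $\tau_s\ge0$. A set $E$ of tests is *feasible* if its total cost $T(E)$ is at most a budget $B\ge 0$. The task is to find a feasible set $E^*$ of maximum expected reward $\hat R$. The *loss* of a feasible set $E$ is $\Delta_u=\hat R(E^*)-\hat R(E)$.

Local compilation is due to Zilberstein [11]. Krause and Guestrin [5] solve OSS exactly on chains with additive rewards, and [9] is the precursor of [10] for inexact observations. The algorithm analyzed here, including its reliance on the all-negative outcome, is that of [10]. Its messages are Pearl's [8]. Keeping one cheapest solution for each rounded value goes back to approximation schemes for Knapsack [3]. Related schemes exist for MAP inference [1] and for Gaussian subset selection [7]. Ihler [4] bounds message errors multiplicatively, whereas the Boolean grids of [10] control only additive errors. Our path estimate is a telescoping argument of the kind familiar from the analysis of Markov chains and filters (see for example [2]). No approximation result from these works is used below.

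## 3 Local Compilation on Grids

Each node $s$ has a finite set of possible inputs $p$, and a local rule

$$\psi_s\big(p,m,(q_c)_{c\in Ch(s)}\big)=\big(q,(p_c)_{c\in Ch(s)}\big).$$

The bit $m$ says whether $Y_s$ is selected, and is $0$ if $s$ is not measurable. From $p$, $m$ and the outputs of the children, the rule determines the output of $s$ and the inputs of the children.

RLC works from the leaves to the root. At each node it builds a table of triples $(E,p,q)$ in two stages.

- *Construct* considers every $p$, every $m$, and every choice of one triple $(E_c,p_c,q_c)$ from each child's table that agrees with $\psi_s$. It forms $(E,p,q)$, where $E$ is the union of the $E_c$, together with $Y_s$ if $m=1$.
- *Purge* retains one cheapest triple for each pair $(p,q)$.

**Definition 3.1** (Reachable triple). *A triple is reachable at $s$ if it would be formed there were Purge omitted at all nodes.*

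**Lemma 3.2** (Purging loses nothing). *Every stored triple is reachable. For every reachable $(E,p,q)$, the table contains some $(E',p,q)$ with $T(E')\le T(E)$.*

*Proof.* The first claim holds because Purge only deletes. For the second, use induction from the leaves. Replace each child's triple in the formation of $(E,p,q)$ by a stored triple with the same $(p_c,q_c)$ and no greater cost. The arguments of $\psi_s$ are unchanged, so Construct forms a triple with the same $(p,q)$ and no greater cost. Purge retains one at least as cheap. ∎

For a step $\epsilon$, divide $[0,1]$ into $\lceil1/\epsilon\rceil$ cells, and round $x$ to $\lambda(x)=(\lfloor x/\epsilon\rfloor+\frac12)\epsilon$. To keep probabilities in range, we put $1$ in the last cell, and replace the last midpoint by $1$ if it exceeds $1$. Then $\lambda$ is nondecreasing, $\lambda\circ\lambda=\lambda$, and $|\lambda(x)-x|\le\epsilon/2$. The maps $\lambda_p,\lambda_f,\lambda_g,\lambda_r$ have steps $\epsilon_p,\epsilon_f,\epsilon_g,\epsilon_r$. As in the tables of [10], the stored values of $p$ and $q$ are grid points.

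## 4 Observation Selection in BNs

### 4.1 OSS in Boolean BNs

In *Boolean OSS* (BOSS) all variables take values in $\{0,1\}$. The reward is the largest posterior probability of a hypothesis, so that

$$\hat R(E)=\sum_e\max_{i\in H}\Pr(X_i=1,\,E=e).\tag{1}$$

Let $\alpha_1=\Pr(X_1=1)$. For $c\ne1$, let $\alpha_c$ and $\beta_c$ be the probabilities that $X_c=1$ when its parent is $1$ and $0$, respectively. Let $\theta_s=\Pr(Y_s=0\mid X_s=1)$ and $\zeta_s=\Pr(Y_s=1\mid X_s=0)$. The *restricted false positive* property requires that every measurable node belong to $H$ and have $\zeta_s\le\zeta_{max}$.

We write a function $\phi$ on $\{0,1\}$ as the pair $(\phi(1),\phi(0))$. Products are pointwise, and $\|\cdot\|$ is the maximum norm. For $p\in[0,1]$ put

$$\langle p,\phi\rangle=p\,\phi(1)+(1-p)\,\phi(0),\qquad K_c\phi=\big(\langle\alpha_c,\phi\rangle,\langle\beta_c,\phi\rangle\big).$$

Thus $K_c\phi$ is the expectation of $\phi(X_c)$ given the parent of $X_c$. For $w\ge0$, the Bayes update is $\mathrm{Post}(p,w)=p\,w(1)/\langle p,w\rangle$, with any fixed value in $[0,1]$ when the denominator vanishes. In all cases,

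$$\langle p,w\phi\rangle=\langle p,w\rangle\,\langle\mathrm{Post}(p,w),\phi\rangle.\tag{2}$$

Let $\ell_s=(\theta_s,1-\zeta_s)$ if $Y_s$ is selected, and $\ell_s=(1,1)$ otherwise. Node $s$ has input $p_s$ and output $q_s=(v_s,r_s)$, where $v_s$ is the pair called $(f,g)$ in [10]. With $c$ and $j$ ranging over $Ch(s)$, the rule $\psi_s$ is

$$u_s=\ell_s\prod_cK_cv_c,\qquad v_s=\big(\lambda_f(u_s(1)),\lambda_g(u_s(0))\big),\tag{3}$$

$$w_c=\ell_s\prod_{j\ne c}K_jv_j,\qquad \bar p_c=\big\langle\mathrm{Post}(p_s,w_c),(\alpha_c,\beta_c)\big\rangle,\qquad p_c=\lambda_p(\bar p_c),\tag{4}$$

$$\rho_s=\begin{cases}\mathrm{Post}(p_s,u_s)&\text{if }s\in H,\\0&\text{otherwise,}\end{cases}\qquad r_s=\lambda_r\big(\max\{\rho_s,\ \max_c r_c\}\big).\tag{5}$$

These are equations (11) and (14) of [10], with one misprint corrected. There $\bar p_c$ is defined as a conditional probability, but the printed formula puts the normalizing denominator outside the interpolation. Equation (4) is Bayes' rule for that probability.

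Among the root triples with $E$ feasible and $p_1=\lambda_p(\alpha_1)$, RLC returns one that maximizes the utility

$$U=1-\langle\alpha_1,v_1\rangle(1-r_1).\tag{6}$$

Once $E$ and $p_1$ are fixed, (3) determines every $v_s$ from the leaves up, (4) determines every $p_s$ from the root down, and (5) determines every $r_s$. Hence each $E$ has exactly one reachable root triple with this $p_1$. Call its utility $U(E)$. By Lemma 3.2, *RLC maximizes $U(E)$ exactly over all feasible sets.*

**Theorem 1** (Loss of RLC for BOSS; Theorem 2 of [10]). *Let $\epsilon_s=\max\{\epsilon_f,\epsilon_g\}$. On every out-tree instance of BOSS with the restricted false positive property, the set returned by RLC satisfies*

$$\Delta_u\le h\epsilon_p+2n\epsilon_s+\epsilon_r+n\zeta_{max}.$$

*Proof.* Put $\delta=\epsilon_s/2$, and fix any set $E$ of tests. Let $A_s$ be the event that no test of $E$ in the subtree of $s$ is positive, and let $A=A_1$. We compare both $\hat R(E)$ and $U(E)$ with

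$$V(E)=1-\Pr(A)+\max_{i\in H}\Pr(X_i=1,A).$$

*Step 1: false positives.* We obtain $V(E)$ from (1) by raising each term with $e\ne0$ to $\Pr(E=e)$. For such an $e$, choose $j$ with $e_j=1$. Since $j\in H$, the term rises by at most $\Pr(X_j=0,E=e)$. These events are disjoint for different $e$, and each implies a false positive. The union bound gives

$$0\le V(E)-\hat R(E)\le n\zeta_{max}.\tag{7}$$

*Step 2: likelihoods.* Let $u_s^*$ and $w_c^*$ be the values of $u_s$ and $w_c$ when nothing is rounded. By conditional independence, $u_s^*(x)=\Pr(A_s\mid X_s=x)$. The averaging $K_c$ does not increase the norm, and a product of numbers in $[0,1]$ changes by at most the sum of the changes in its factors. Each node adds one rounding error of norm at most $\delta$. Induction from the leaves therefore gives, for $c\in Ch(s)$,

$$\|u_s-u_s^*\|\le n_s\delta,\qquad\|v_s-u_s^*\|\le n_s\delta,\qquad\|w_c-w_c^*\|\le(n_s-n_c)\delta.\tag{8}$$

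*Step 3: one path.* Fix $i\in H$. For $s$ on the path from the root to $i$, define

$$\phi_s(x)=\mathbb E\big[(X_i-\rho_i)\mathbf 1_{A_s}\mid X_s=x\big].$$

Both values of $\phi_s$ lie in $[-\rho_i,1-\rho_i]$. Hence $\|\phi_s\|\le1$, and

$$|\langle p,\phi_s\rangle-\langle p',\phi_s\rangle|\le|p-p'|.\tag{9}$$

At the end of the path, $\phi_i=u_i^*\cdot(1-\rho_i,-\rho_i)$. By (2) and (5), $\langle p_i,u_i\cdot(1-\rho_i,-\rho_i)\rangle=0$. So (8) gives

$$|\langle p_i,\phi_i\rangle|\le n_i\delta.$$

If $c$ follows $s$ on the path, then $\phi_s=w_c^*\,K_c\phi_c$ by conditional independence. By (2) and (4), $\langle p_s,w_c\,K_c\phi_c\rangle=\langle p_s,w_c\rangle\langle\bar p_c,\phi_c\rangle$, and the first factor on the right lies in $[0,1]$. Applying (8) and then (9),

$$|\langle p_s,\phi_s\rangle|\le(n_s-n_c)\delta+|\langle\bar p_c,\phi_c\rangle|\le(n_s-n_c)\delta+\frac{\epsilon_p}2+|\langle p_c,\phi_c\rangle|.$$

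Sum these inequalities over the at most $h-1$ edges of the path, so that the subtree sizes telescope. Then use (9) once more to replace $p_1$ by $\alpha_1$. The result is

$$\big|\Pr(X_i=1,A)-\rho_i\Pr(A)\big|=|\langle\alpha_1,\phi_1\rangle|\le n\delta+\frac{h\epsilon_p}2.\tag{10}$$

*Step 4: adding up.* Let $\rho=\max_{i\in H}\rho_i$. By (10), $V(E)$ is within $n\delta+h\epsilon_p/2$ of $1-\Pr(A)(1-\rho)$. By (8), $\langle\alpha_1,v_1\rangle$ is within $n\delta$ of $\Pr(A)$. Since $\lambda_r$ is nondecreasing and idempotent, (5) gives $r_1=\lambda_r(\rho)$, which is within $\epsilon_r/2$ of $\rho$. Comparing with (6), we find that for every $E$,

$$|U(E)-V(E)|\le\eta:=\frac{h\epsilon_p}2+n\epsilon_s+\frac{\epsilon_r}2.$$

Now let $E$ be the set returned by RLC. It maximizes $U$ over feasible sets, so by (7),

$$\hat R(E^*)\le V(E^*)\le U(E^*)+\eta\le U(E)+\eta\le V(E)+2\eta\le\hat R(E)+2\eta+n\zeta_{max}.\qquad∎$$

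The steps $\epsilon_p=\epsilon/(3h)$, $\epsilon_f=\epsilon_g=\epsilon/(6n)$ and $\epsilon_r=\epsilon/3$ give loss at most $\epsilon+n\zeta_{max}$. Each table then has at most $\lceil3h/\epsilon\rceil\lceil6n/\epsilon\rceil^2\lceil3/\epsilon\rceil$ entries, as in [10], and the running time is polynomial for bounded branching.

**Remark 4.1** (Meaning of the height). The height is not defined in [10]. It must count nodes, because the bound is false if it counts edges. Take $\alpha_1=\frac12$, $X_2=X_1$, $X_3=1-X_1$ and $H=\{2,3\}$. Let $Y_2$ and $Y_3$ have unit costs and no false positives, with $\theta_2=0.55$, $\theta_3=0.8$ and $B=1$. Fix $\epsilon_p=0.1$ and let the other steps tend to $0$. The utilities of $\emptyset$, $\{Y_2\}$ and $\{Y_3\}$ tend to $0.55$, $0.65125$ and $0.685$, while their rewards are $0.5$, $0.725$ and $0.6$. So RLC loses $0.125>\epsilon_p$ on a tree whose longest root-to-leaf path has one edge.

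**Remark 4.2** (A smaller algorithm). The components $p$ and $r$ can be dropped, because $V(E)=1-\min_{i\in H}\Pr(X_i=0,A)$. For each $i\in H$, set $\ell_i(1)=0$ and run RLC with rule (3) alone. By Step 2, $\langle\alpha_1,v_1\rangle$ is then within $n\delta$ of $\Pr(X_i=0,A)$. Return the feasible set that minimizes $\langle\alpha_1,v_1\rangle$ over all runs. By Lemma 3.2 and (7), its loss is at most $n\epsilon_s+n\zeta_{max}$. This variant has two-dimensional tables and does not need Step 3.

### 4.2 OSS in Gaussian BNs

In *Gaussian OSS* (GOSS) the root has precision $\beta_1>0$. A child $X_c$ is an affine function of its parent, with squared slope $\alpha_c$, plus Gaussian noise of precision $\beta_c>0$. The test $Y_s$ is $X_s$ plus Gaussian noise of precision $\theta_s$. For given $0<a<b$, let $G(x)=\log(x/a)/\log(b/a)$, and let $\bar G$ be $G$ truncated to $[0,1]$. The reward is

$$\hat R(E)=\min_{i\in H}\bar G\big(\mathrm{Prec}(X_i\mid E)\big).$$

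With $J(x,y)=xy/(x+y)$, the standard precision recursions [8] are

$$\bar f_s=m\theta_s+\sum_c\alpha_cJ(f_c,\beta_c),\qquad \bar p_c=\left(\frac1{\beta_c}+\frac{\alpha_c}{p_s+m\theta_s+\sum_{j\ne c}\alpha_jJ(f_j,\beta_j)}\right)^{-1}.\tag{11}$$

(The formulas printed in [10] have $1/\alpha_c$ in place of $\alpha_c$. This affects neither argument below.) RLC uses $f_s=\lambda_f(\bar f_s)$, $p_c=\lambda_p(\bar p_c)$ and $p_1=\lambda_p(\beta_1)$. Without rounding, $p_s+\bar f_s$ is the posterior precision of $X_s$. Put $\rho_s=\bar G(p_s+\bar f_s)$ for $s\in H$, and $\rho_s=1$ otherwise. The output of $s$ is $(f_s,r_s)$, where $r_s=\lambda_r(\min\{\rho_s,\min_cr_c\})$, and the utility is $U(E)=r_1$.

In [10] a precision $x$ is rounded according to the cell of $\bar G(x)$, and Theorem 4 there asserts that $\Delta_u\le h\epsilon_p+h\epsilon_f+\epsilon_r$. For these grids the assertion is false. Let the root be the only hypothesis, and give it two measurable leaves. Set all $\alpha$, $\beta$, $\theta$ and costs to $1$, and take $a=1$ and $b=B=2$. At a leaf, $\bar f$ is $0$ or $1$, and $\bar G$ maps both values to $0$. Purge therefore discards both tests, and the reward is $0$. Selecting both tests gives precision $1+\frac12+\frac12=2$ and reward $1$. The loss is $1$ however fine the grids are.

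To repair this, we use *untruncated* grids for $p$ and $f$. A precision $x>0$ is rounded so that $G(x)$ moves to $(\lfloor G(x)/\epsilon\rfloor+\frac12)\epsilon$, and $0$ is left unchanged.

**Theorem 2** (Loss of RLC for GOSS). *On every out-tree instance of GOSS, RLC with untruncated grids satisfies $\Delta_u\le h\epsilon_p+h\epsilon_f+\epsilon_r$.*

*Proof.* Measure errors by $d(x,y)=|G(x)-G(y)|$, with $d(0,0)=0$. Each of $\bar f_s$, $\bar p_c$ and $p_s+\bar f_s$ is a nondecreasing function $F$ of the incoming messages, and satisfies $F(\kappa z)\le\kappa F(z)$ for $\kappa\ge1$. If all its arguments are within a factor $\kappa$ of their exact values, then so is its value. (This is the usual nonexpansiveness argument for Thompson's metric [6].) The error of $F$ is thus at most the largest error of an argument.

Each rounding adds at most half a step. Induction from the leaves bounds the error of every $f_s$ by $h\epsilon_f/2$. Induction from the root then bounds the errors of every $p_s$ and $p_s+\bar f_s$ by $h(\epsilon_f+\epsilon_p)/2$. Truncation and taking minima do not increase errors, and $r_1=\lambda_r(\min_{i\in H}\rho_i)$. Hence

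$$|U(E)-\hat R(E)|\le\tfrac12(h\epsilon_p+h\epsilon_f+\epsilon_r)\quad\text{for every }E.$$

The exact value of $p_s$ lies in $[\mathrm{Prec}(X_s),\beta_s]$. So node $s$ needs as inputs only the finitely many grid points within distance $h(\epsilon_f+\epsilon_p)/2$ of this interval. By Lemma 3.2, RLC maximizes $U$ over feasible sets, and the bound follows. ∎

The size of these tables depends on the range of the precisions in the instance. We do not claim the instance-independent size given in [10].

## 5 Summary

We proved the Boolean error bound of Radovilsky and Shimony for their algorithm, with their constants. RLC optimizes its rounded utility exactly, and one telescoping estimate along a path shows that this utility is uniformly close to the true reward. The Gaussian bound is false on truncated grids, and on untruncated grids it follows from monotonicity and scaling.
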